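# The Two Stage $\ell_1$ Method with Gaussian Measurements: A Uniform Error Bound of Optimal Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—The two stage $\ell_1$ method solves basis pursuit, removes the penalty from the $\rho m$ largest entries of the solution, and solves again. Fix $\rho\in(0,1)$ and set $\theta=(2-\rho)/(1-\rho)$ and $\ell=\log(en/m)$. For an $m\times n$ Gaussian matrix with $n\ge2m$ and $m\ge C\ell^\theta$, we prove the following with high probability, for all signals simultaneously. The method is exact whenever the first stage misses at most $cm/\ell^\theta$ indices of the support, and it is stable in $\ell_1$ with constant $C\ell^{\theta/2}$. Both orders are optimal when $n\ge Cm$ and $m\ge\ell^{\theta+1}$.**

## I. INTRODUCTION

Compressed sensing asks for the reconstruction of a sparse, or nearly sparse, vector $x^*\in\mathbb R^n$ from $y=Ax^*$, where $A\in\mathbb R^{m\times n}$ and $m<n$. When an index set $T$ is believed to contain most of the support, a natural decoder is

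$$\Delta_T(y)=\operatorname{argmin}_x\|x_{T^c}\|_1\quad\text{s.t.}\quad Ax=y.\tag{1}$$

Basis pursuit is the case $T=\emptyset$. We study sets of size $k=\lfloor\rho m\rfloor$ and ask how many indices of the support they may miss. Throughout, $n\ge 2m$, and $c,C$ are positive constants that depend only on $\rho$ and may change from line to line.

### A. The truncated $\ell_1$ relaxation

Decoder (1) was analysed by Vaswani and Lu [2]. For $u$ missed indices, Jacques [3] proved stability under the restricted isometry (RIP) condition $\delta_{2u}^2+2\delta_{k+2u}<1$. Refinements and weighted versions appear in [4], [5], [6]. All these guarantees hold for every set $T$ with the prescribed size and accuracy. This generality is costly, as the packing argument of [7] shows.

**Lemma I.1** *Let $A$ be any $m\times n$ matrix, $k\ge5$ and $u\ge1$. Suppose that, for every $T$ of size $k$, every $x$ with at most $u$ nonzero entries outside $T$ is the unique solution of (1) for $y=Ax$. Then $u\le5m(2m/n)^{\rho/6}$.*

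**Proof.** Uniqueness forces $k+u\le m$. For $h\in\ker A$, let $U$ index its $u$ largest entries and $T$ the next $k$. Recovery of $h_{T\cup U}$ gives $\|h_U\|_1\le\|h_{(T\cup U)^c}\|_1$. Hence $\|h_S\|_1\le D\|h_{S^c}\|_1$ whenever $|S|\le k$, where $D=1+k/u$. It follows that $\|x\|_1\le D\|x+h\|_1$ for every $k$-sparse $x$.

Put $s=\lfloor k/2\rfloor$. There are at least $(n/4s)^{s/2}\ge(n/2m)^{\rho m/6}$ sets of size $s$ whose pairwise intersections have fewer than $s/2$ elements [7]. Their indicators, divided by $s$, are $1/D$-separated in the unit ball of $\ell_1^n/\ker A$. Comparing volumes gives $(n/2m)^{\rho/6}\le1+2D\le5m/u$. $\square$

In particular, if $n$ is a large enough power of $m$, no matrix tolerates even one missed index for all $T$. For a Gaussian matrix and a set $T$ fixed in advance, on the order of $k+u\log(en/u)$ measurements suffice [8, Theorem 6.1]; see also [9]. That bound does not apply when $T$ is computed from $A$ and $y$.

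### B. Index sets chosen by basis pursuit

The two stage method of Chrétien [1] takes $T$ from the basis pursuit solution. A related reweighted scheme was studied in [10], for random signals and a fixed ratio $m/n$. Theorem III.1 of [1] asserts an $\ell_1$ error bound, with a constant depending on $x^*$, under a RIP whose order is only twice the number of missed indices. We shall see that this statement needs correcting, and we determine its correct form for Gaussian matrices. Put

$$\ell=\log(en/m),\qquad\theta=\frac{2-\rho}{1-\rho},\qquad u_*=\frac m{\ell^{\theta}}.$$

When $u_*\ge C$, Theorem III.1 below allows $cu_*$ missed indices, with a constant $C\ell^{\theta/2}$ that does not depend on $x^*$. The power of $n/m$ in Lemma I.1 is thus replaced by a power of its logarithm. For the value $\rho=1/4$ suggested in [1], the exponent is $\theta=7/3$. Theorem IV.1 shows that both orders are optimal when $n\ge Cm$ and $m\ge\ell^{\theta+1}$.

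The upper bound uses Donoho's link between basis pursuit and the faces of a polytope [11], together with the classical computation of the expected number of facets of a Gaussian polytope (see [12], [13]). The new step is to control the conditioning of all these faces at once. The lower bound combines a second moment estimate with concentration, a device due to Frieze [14].

## II. THE TWO STAGE $\ell_1$ METHOD

> **Algorithm 1** (Two stage $\ell_1$ algorithm [1])
>
> **Input:** $A$, $y$, $\rho\in(0,1)$ and $k=\lfloor\rho m\rfloor$.
>
> **Step 0:** Take $x^{(0)}\in\Delta_\emptyset(y)$. Let $T$ index its $k$ largest entries in absolute value, or its support if it has fewer than $k$ nonzero entries.
>
> **Step 1:** Take $x^{(1)}\in\Delta_T(y)$.
>
> **Output:** $x^{(1)}$.

From now on, $A$ has independent $N(0,1)$ entries and columns $a_1,\dots,a_n$. Almost surely, any $m$ columns are linearly independent. In particular, completing a short $T$ to size $k$ would not change the output.

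For $|J|=m$ and $\omega\in\{\pm1\}^J$, let $\lambda$ solve $A_J^{\top}\lambda=\omega$. We call $(J,\omega)$ a *facet* if $\|A^\top\lambda\|_\infty\le1$. Almost surely, none of these vectors $\lambda$ has $|\langle a_j,\lambda\rangle|=1$ for some $j\notin J$.

The dual of Step 0 maximizes $\langle y,\lambda\rangle$ over the polytope $\{\|A^\top\lambda\|_\infty\le1\}$. It has an optimal vertex, and this vertex corresponds to a facet. Complementary slackness then gives, for every $y$,

$$T\subset\operatorname{supp}x^{(0)}\subset J\quad\text{for some facet }(J,\omega).\tag2$$

## III. MAIN RESULTS

Let $\sigma_u(x)$ be the $\ell_1$ distance from $x$ to the $u$-sparse vectors. We write $s_{\min}$ for the least singular value and $Q(t)=\Pr(|\xi|>t)$ for $\xi\sim N(0,1)$. Set

$$\varepsilon_0=\ell^{-1/(2(1-\rho))},\qquad\text{so that}\qquad \varepsilon_0^2m=\ell u_*.$$

We use four known facts, in which $\Gamma$ is an $N\times d$ standard Gaussian matrix.

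**(F1)** If $2\le d\le N$, then $\Pr(s_{\min}(\Gamma)\le x)\le\big(ex\sqrt N/(N-d+1)\big)^{N-d+1}$ [15, Proposition A.3]. Also, $\Pr(\|\Gamma\|\ge\sqrt N+\sqrt d+x)\le e^{-x^2/2}$ [16, Chapter 9].

**(F2)** (Gordon [16, Chapter 9].) Let $\mathcal C$ be a subset of the unit sphere with width $W=\mathbb E\sup_{h\in\mathcal C}\langle g,h\rangle$, where $g\sim N(0,I)$. Then $\inf_{h\in\mathcal C}\|\Gamma h\|_2\ge\sqrt{N-1}-W-x$ with probability at least $1-e^{-x^2/2}$.

**(F3)** If $G$ is a standard Gaussian vector and $\mathcal G$ is closed, then $\Pr(G\in\mathcal G)\Pr(\operatorname{dist}(G,\mathcal G)\ge x)\le e^{-x^2/4}$ [17].

**(F4)** With probability at least $1-Ce^{-cm}$, both of the following hold [16, Chapters 9 and 11]. Every $b\in\mathbb R^m$ equals $Ax$ for some $x$ with $\|x\|_1\le C\|b\|_2/\sqrt\ell$. For every $x^*$ and every $s\le cm/\ell$, we have $\|x^{(0)}-x^*\|_1\le C\sigma_s(x^*)$.

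**Lemma III.1** *Assume $u_*\ge4/(1-\rho)$. There is $K=K(\rho)$ such that, with probability at least $1-2e^{-m}$,*

$$\|h\|_2\le\frac K{\sqrt{u_*}}\Big(\|h_{T^c}\|_1+\frac{\|Ah\|_2}{\sqrt\ell}\Big)\tag3$$

*for every facet $(J,\omega)$, every $T\subset J$ with $|T|\le k$, and every $h\in\mathbb R^n$.*

**Proof.** Let $r=\lfloor(1-\rho)m/(2\ell)\rfloor$. Then $r\ge\max(2,cm/\ell)$ and $\binom nr\le(en/r)^r\le e^{2m}$. Note also that $\ell\le m$.

*The law of a facet.* Fix $(J,\omega)$. After changing signs of columns, we may assume $\omega=(1,\dots,1)$. Write the affine hull of $(a_i)_{i\in J}$ as $\{x:\langle v,x\rangle=t\}$, with $\|v\|_2=1$ and $t>0$. Decompose every column as $a_i=g_iv+b_i$ with $b_i\in v^\perp$. The pair $(J,\omega)$ is a facet exactly when $|g_j|\le t$ for all $j\notin J$.

Let $V$ be the $(m-1)$-dimensional volume of the simplex with vertices $(b_i)_{i\in J}$. By the affine Blaschke–Petkantschin formula [12, Theorem 7.2.7], Lebesgue measure for $(a_i)_{i\in J}$ is a constant multiple of $V\,db\,dt\,dv$. Consequently, $t$ has the law of $|\xi|/\sqrt m$. Moreover, in orthonormal coordinates on $v^\perp$, the matrix $B=(b_1,\dots,b_n)$ is independent of $t$ and $(g_j)_{j\notin J}$. Its density is $V/\mathbb E_0V$ with respect to the standard Gaussian law $\Pr_0$ on $(m-1)\times n$ matrices.

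Under $\Pr_0$, the volume $V$ is proportional to the absolute determinant of a standard Gaussian matrix of order $m-1$. The latter is distributed as a product $\chi_1\cdots\chi_{m-1}$ of independent chi variables. Since $\mathbb E\chi_i^{2m}\le(3m)^m$ and $\mathbb E\chi_i\ge\sqrt{i/2}$, we get $\|V\|_{L^{2m}}\le C^m\mathbb E_0V$. Hölder's inequality gives, for every event $\mathcal B$,

$$\Pr(B\in\mathcal B)\le C^m\,{\Pr}_0(\mathcal B)^{1-1/(2m)}.\tag4$$

*The number of facets.* The expected number of facets is

$$2^m\binom nm\sqrt{\frac{2m}\pi}\int_0^\infty e^{-mt^2/2}(1-Q(t))^{n-m}\,dt\le C^m\ell^{m/2}.\tag5$$

To verify the inequality, note that the range $t>2\sqrt\ell$ contributes at most $2^me^{m\ell}e^{-2m\ell}\le1$. On the remaining range, use $e^{-t^2/2}\le C(1+t)Q(t)$ and

$$Q^m(1-Q)^{n-m}\le Q^me^{-nQ/2}\le(2m/en)^m.$$

*Bad facets.* Let $\tau=a\varepsilon_0$, with $a>0$ small. Call $(J,\omega)$ *bad* if $s_{\min}(B_{T\cup U})\le\tau\sqrt m$ for some $T\subset J$ with $|T|\le k$ and some $U\subset\{1,\dots,n\}$ with $|U|\le r$. It suffices to consider $|U|=r$. Enlarge each $T\cup U$ to size $k+r$ and apply (F1). Since $m-k-r\ge(1-\rho)m/2$,

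$${\Pr}_0(\text{bad})\le2^me^{2m}(Ca\varepsilon_0)^{(1-\rho)m-r}\le C^ma^{(1-\rho)m/2}\ell^{-m/2}.$$

Here we used $\varepsilon_0^{(1-\rho)m}=\ell^{-m/2}$ and $\varepsilon_0^{-r}\le e^m$.

Being bad is independent of being a facet. By (4) and (5), the expected number of bad facets is therefore at most $C^ma^{(1-\rho)m/4}$. We fix $a=a(\rho)$ so that this is at most $e^{-m}$.

*Conclusion.* By (F1) and a union bound, $\|A_U\|\le5\sqrt m$ for all $|U|\le r$, except with probability $e^{-m}$. Assume this holds and that no facet is bad.

Split $T^c$ into blocks $U_0,U_1,\dots$ of size $r$ (the last may be smaller), in decreasing order of $|h_i|$. Then $\sum_{j\ge1}\|h_{U_j}\|_2\le\|h_{T^c}\|_1/\sqrt r$. Since $\|Ax\|_2\ge\|Bx\|_2$ for all $x$,

$$\tau\sqrt m\,\|h_{T\cup U_0}\|_2\le\|Ah_{T\cup U_0}\|_2\le\|Ah\|_2+5\sqrt{m/r}\,\|h_{T^c}\|_1.$$

Adding the remaining blocks proves (3), because $\tau^2r\ge cu_*$ and $\tau^2m=a^2\ell u_*$. $\square$

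The lemma leads to our main theorem.

**Theorem III.1** *Let $\rho\in(0,1)$, let $A$ be an $m\times n$ Gaussian matrix with $n\ge2m$, and let $u$ be an integer with $1\le u\le cu_*$. With probability at least $1-2e^{-m}$, for every $x^*\in\mathbb R^n$, Algorithm 1 applied to $y=Ax^*$ satisfies*

$$\|x^{(1)}-x^*\|_2\le\frac{C}{\sqrt{u_*}}\,\sigma_u(x^*_{T^c}),\qquad\|x^{(1)}-x^*\|_1\le C\ell^{\theta/2}\sigma_u(x^*_{T^c}).\tag6$$

**Proof.** Take $c\le\min\{(1-\rho)/4,\,1/(16K^2)\}$. Let $h=x^{(1)}-x^*\in\ker A$, and let $U\subset T^c$ index the $u$ largest entries of $x^*_{T^c}$. From $\|x^{(1)}_{T^c}\|_1\le\|x^*_{T^c}\|_1$ and the triangle inequality,

$$\|h_{T^c}\|_1\le2\|h_U\|_1+2\sigma_u(x^*_{T^c}).$$

By (2), Lemma III.1 applies to $T$. It gives $\|h_U\|_1\le\sqrt u\|h\|_2\le\frac14\|h_{T^c}\|_1$. Hence $\|h_{T^c}\|_1\le4\sigma_u(x^*_{T^c})$, and (3) yields the first bound. The second follows from $\|h\|_1\le\sqrt m\|h\|_2+\|h_{T^c}\|_1$. $\square$

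To compare with [1], let $|S|=s$ and suppose that $T$ contains at least $(1-\gamma/2)s$ elements of $S$, where $\gamma s/2\le u$. Then $\sigma_u(x^*_{T^c})\le\|x^*_{T^c\setminus S}\|_1$, which is the error term used there.

**Corollary III.1** *Under the assumptions of Theorem III.1, the following hold for all $x^*$ with probability at least $1-Ce^{-cm}$.*

*i. If $T$ misses at most $u$ indices of the support of $x^*$, then $x^{(1)}=x^*$.*

*ii. For $s\le cm/\ell$, both bounds in (6) hold with $\sigma_s(x^*)$ in place of $\sigma_u(x^*_{T^c})$.*

*iii. For every noise vector $b$, Algorithm 1 applied to $y=Ax^*+b$ satisfies*

$$\|x^{(1)}-x^*\|_2\le\frac C{\sqrt{u_*}}\Big(\sigma_u(x^*_{T^c})+\frac{\|b\|_2}{\sqrt\ell}\Big).$$

**Proof.** Part i is immediate. In part ii we have $s\le k$ for small $c$, so $\|x^*_{T^c}\|_1\le\sigma_s(x^*)+2\|x^{(0)}-x^*\|_1$, and (F4) concludes. For part iii, write $b=Ax$ as in (F4), then apply (6) to $x^*+x$ and (3) to $x$. $\square$

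## IV. OPTIMALITY OF THE BOUNDS

We now find a face whose linear span passes very close to a prescribed sparse combination of other columns. For a sign vector $\omega$ with support $T$, let

$$\mathcal D(\omega)=\{h:\ \|h_{T^c}\|_1+\langle\omega,h\rangle\le0\}$$

be the descent cone of the $\ell_1$ norm at $\omega$.

**Lemma IV.1** *There is $K_1=K_1(\rho)\ge1$ with the following property. Let $K_2\ge1$, let $\ell$ be large enough in terms of $\rho$ and $K_2$, and let $m\ge\ell^{\theta+1}$. Fix a set $U$ of size $u=\lceil K_2u_*\rceil$ and put $z=\mathbf 1_U/\sqrt u$.*

*With probability at least $1-e^{-cu_*}$, there exist a set $T\subset U^c$ of size $k$, a sign vector $\omega$ with support $T$, a unit vector $q$ supported on $T$, and $\alpha\in[\sqrt\rho/8,4]$ such that*

$$\ker A\cap\mathcal D(\omega)=\{0\},\qquad\|q\|_1\ge\sqrt k/2,\qquad\|A(q-\alpha z)\|_2\le6K_1\sqrt{\ell u_*}.$$

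**Proof.** Set $\varepsilon=K_1\varepsilon_0$, $\beta=(1-\sqrt\rho)/4$ and $\eta=\beta/100$. Define $t$ by $Q(t)=\eta^2m/n$. Since $u_*\ge\ell$ and $\theta>1$, for large $\ell$ we have

$$\ell\le t^2\le3\ell,\qquad\varepsilon\le\tfrac12,\qquad u\le\eta^2m/t^2,\qquad16t^2\le\varepsilon^2m.$$

Let $I=[t,t+\eta/t]$ and $p=\Pr(\xi\in I)$. The inequality $Q(t+x)\le e^{-tx}Q(t)$ gives $p\ge cm/n$ and $\mathbb E(|\xi|-t)_+^2\le2Q(t)/t^2$.

*1. Reduction.* Let $\Pi$ be the orthogonal projection onto $z^\perp$. Since $Az$ and $A\Pi$ are independent, we may rotate $\mathbb R^m$ so that $Az$ points along the first axis. The first row $f$ then satisfies $\langle f,z\rangle=\|Az\|_2$, and its entries outside $U$ are independent standard normals. The other $m-1$ rows form a matrix $G$, independent of $f$, with independent $N(0,\Pi)$ rows.

Except with probability $Ce^{-cm}$, we have $\sqrt m/2\le\langle f,z\rangle\le2\sqrt m$, and at least $n/10$ indices outside $U$ have $f_i\in[1,2]$. Fix such an $f$. From these indices, form $k$ disjoint blocks of size $N=\lfloor n/(10k)\rfloor$. Note that $Np\ge c$.

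Choose the following independently and uniformly:

- a set $T$ with one index in each block;
- a unit vector $v\in\mathbb R^{m-1}$;
- a vector $w\in[1,2]^k$, with normalization $\hat w=w/\|w\|_2$.

If $i\in T$ lies in block $\nu$, put $\omega_i=(-1)^\nu$ and $q_i=\hat w_\nu$. Set $\omega_i=q_i=0$ outside $T$. On $T$ we then have $1/(2\sqrt k)\le q_i\le2/\sqrt k$.

Let $\mathcal G$ be the closed set of matrices $G$ with $Gz=0$ such that, for some choice of $(T,w)$,

$$\|Gq\|_2\le5\varepsilon\sqrt m,\qquad\|Gh\|_2\ge\frac{\beta\varepsilon\sqrt m}{2t}\|\Pi h\|_2\quad\text{for all }h\in\mathcal D(\omega).\tag7$$

We bound $\Pr(G\in\mathcal G)$ from below by a change of measure.

*2. A planted law.* Let $\varphi(x)=\varepsilon^{-1}\exp(-(\varepsilon^{-2}-1)x^2/2)$, the density of $N(0,\varepsilon^2)$ relative to $N(0,1)$. With $G_i$ denoting the columns of $G$, define

$$L(G)=\prod_{i\in T}\frac{\mathbf 1_I(\omega_i\langle G_i,v\rangle)}p\ \prod_{j=1}^{m-2}\varphi(\langle Gq,v_j\rangle),\qquad Z=\mathbb E_{T,v,w}L.$$

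Here $(v_j)$ is an orthonormal basis of $v^\perp$, and $L$ does not depend on its choice.

Under the density $L$, the vector $g=G^\top v$ is $N(0,\Pi)$ conditioned on $\omega_ig_i\in I$ for all $i\in T$. The component of $G$ in $v^\perp$ is distributed as $\Gamma D$, where

$$D=\Pi-(1-\varepsilon)qq^\top$$

and $\Gamma$ is an independent $(m-2)\times n$ standard Gaussian matrix. We claim that

$$\mathbb E[Z\mathbf 1_{\mathcal G}]\ge\tfrac12.\tag8$$

For the rest of this step, probabilities refer to the planted law with $(T,v,w)$ random.

Define $\bar g$ to be $t\omega$ on $T$, zero on $U$, and the entrywise truncation of $g$ to $[-t,t]$ elsewhere. Put $d=g-\bar g$. Then $\langle d,z\rangle=0$ and

$$\mathbb E\|d\|_2^2\le k\eta^2/t^2+u+2nQ(t)/t^2\le4\eta^2m/t^2.$$

An alternating sum of $k$ i.i.d. variables bounded by $M$ has second moment at most $kM^2$. Since $\|w\|_2^2\ge k$, it follows that $\mathbb E\langle d,q\rangle^2\le4\eta^2/t^2$ and $\mathbb E\langle g,q\rangle^2\le16t^2$. In particular, $\mathbb E\|Gq\|_2^2\le2\varepsilon^2m$.

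Put $\kappa_i=t(t-|g_i|)_+$ outside $T\cup U$ and $\kappa_i=0$ on $T\cup U$. Let $\Xi=\sum_{i\notin T\cup U}e^{-\kappa_i^2/2}$. The standard normal density $\phi$ satisfies $\phi(t)/t\le Q(t)$ for $t\ge1$, so

$$\mathbb E\,\Xi\le n\Big(Q(t)+2\phi(t)\int_0^\infty e^{tx-t^2x^2/2}dx\Big)\le10\eta^2m.$$

By Markov's inequality, with probability at least $0.7$,

$$\|Gq\|_2\le5\varepsilon\sqrt m,\qquad\|d\|_2+\frac{|\langle d,q\rangle|}\varepsilon\le\frac{40\eta\sqrt m}t,\qquad\Xi\le100\eta^2m.\tag9$$

Consider the unit vectors $x$ with $\sum_i\kappa_i|x_i|\le\beta\sqrt m$. We have $|\xi|\le\kappa+(|\xi|-\kappa)_+$ and $\mathbb E(|\xi|-\kappa)_+^2\le e^{-\kappa^2/2}$. When $\Xi\le100\eta^2m$, this set therefore has width at most

$$\beta\sqrt m+\sqrt{k+u+\Xi}\le(1-2\beta)\sqrt m.$$

Apply (F2) conditionally on $T$ and $g$. Outside an event of probability $e^{-cm}$, the bound on $\Xi$ implies

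$$\beta\sqrt m\,\|x\|_2\le\max\Big\{\|\Gamma x\|_2,\ \sum_i\kappa_i|x_i|\Big\}\quad\text{for all }x\in\mathbb R^n.\tag{10}$$

Assume (9) and (10), and let $h\in\mathcal D(\omega)$. Then

$$0\ge t\|h_{T^c}\|_1+t\langle\omega,h\rangle\ge\langle v,Gh\rangle-\langle d,h\rangle+\frac1t\sum_i\kappa_i|h_i|.$$

Since $h=Dh+\langle z,h\rangle z+(\varepsilon^{-1}-1)\langle q,Dh\rangle q$, inequality (9) gives $t|\langle d,h\rangle|\le\frac12\beta\sqrt m\|Dh\|_2$. Moreover, $Dh$ agrees with $h$ outside $T\cup U$, and $\|\Gamma Dh\|_2\le\|Gh\|_2$. Applying (10) to $Dh$ yields

$$\beta\sqrt m\|Dh\|_2\le t\|Gh\|_2+\tfrac12\beta\sqrt m\|Dh\|_2.$$

As $\|Dh\|_2\ge\varepsilon\|\Pi h\|_2$, we obtain (7). This proves (8).

*3. The second moment.* We return to the original law of $G$. The constants in this step do not depend on $K_1$ or $K_2$. Take an independent copy $(T',v',w')$, with density $L'$, and put

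$$j=|T\cap T'|,\qquad\delta=\|v-v'\|_2,\qquad\gamma=\langle q,q'\rangle\ge0.$$

Choose the two bases so that they share $m-3$ vectors orthogonal to both $v$ and $v'$. In each density, bound the one remaining factor $\varphi$ by $1/\varepsilon$. The other factors $\varphi$ are independent of the indicators, and a Gaussian integral gives

$$\mathbb E_G[LL']\le\varepsilon^{-2}R^jW,\qquad W=\big(1-(1-\varepsilon^2)^2\gamma^2\big)^{-m/2}.$$

Here $R=p^{-2}\Pr(\xi\in I,\xi'\in I)$, for standard normals $\xi,\xi'$ with correlation $1-\delta^2/2$.

Given a value of $\xi$ in $I$, the variable $\xi'$ has mean at most $t-t\delta^2/2+\eta/t$ and variance at most $\delta^2$. It therefore exceeds $t$ with probability at most $2e^{-t^2\delta^2/32}$, a bound that is trivial if $t^2\delta^2<4$. Since $Np\ge c$,

$$R/N\le Ce^{-t^2\delta^2/32}.$$

To average $W$ and $\delta$, we use

$$\Pr(\|\hat w-\hat w'\|_2\le x)\le C^mx^{k-1},\qquad\Pr(\delta\le x)\le C^mx^{m-2}.\tag{11}$$

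The first bound holds because, given $w$, the event confines $w'$ to a cylinder of length $2\sqrt k$ and radius $2x\sqrt k$. The second is the usual bound for a spherical cap.

If $j\le k/8$, then $\gamma\le4j/k\le1/2$, so $W\le e^{m\gamma^2}\le C^j$. For every $j$ we have $\gamma\le\langle\hat w,\hat w'\rangle$, so

$$W\le2^{m/2}\max\{\varepsilon,\|\hat w-\hat w'\|_2\}^{-m}.$$

Summing (11) over dyadic scales gives $\mathbb E_{w,w'}W\le C^m\varepsilon^{-(m-k+1)}$. An overlap of size $j$ has probability at most $\binom kjN^{-j}$. Treating $j\le k/8$ and $j>k/8$ separately, we find

$$\mathbb EZ^2\le\varepsilon^{-2}\,\mathbb E\big(1+Ce^{-t^2\delta^2/32}\big)^k+C^m\varepsilon^{-(m-k+3)}\,\mathbb Ee^{-kt^2\delta^2/256}.$$

Split the first expectation at $\delta^2=1/t$. By (11), it is at most $\exp(Cme^{-t/32})+C^mt^{-(m-2)/2}$, and the last summand is at most $1$ for large $\ell$.

Integrating (11) bounds the second expectation by $C^mt^{2-m}$. The whole second term is thus at most

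$$C^mt^2\varepsilon^{-4}\big(\sqrt\ell\,\varepsilon^{1-\rho}\big)^{-m}\le3m^2\big(CK_1^{-(1-\rho)}\big)^m.$$

We fix $K_1$ so that this is at most $1$. We conclude that

$$\log\mathbb EZ^2\le C\log\ell+Cme^{-\sqrt\ell/32}=o(u_*)\tag{12}$$

as $\ell\to\infty$, uniformly in $m\ge\ell^{\theta+1}$.

*4. Concentration.* By (8) and the Cauchy–Schwarz inequality, $\Pr(G\in\mathcal G)\ge1/(4\mathbb EZ^2)$. Apply (F3) in the space of matrices that annihilate $z$, with $x=\beta\varepsilon\sqrt m/(2t)$. Since $x^2\ge cu_*$, (12) shows that, with probability at least $1-e^{-cu_*}$,

$$G=G_0+E,\qquad G_0\in\mathcal G,\qquad Ez=0,\qquad\|E\|_F<x.$$

Take $T,\omega,q$ for which $G_0$ satisfies (7). If $h\in\ker A\cap\mathcal D(\omega)$, then

$$x\|\Pi h\|_2\le\|G_0h\|_2=\|E\Pi h\|_2\le\|E\|_F\|\Pi h\|_2.$$

Hence $h$ is a multiple of $z$. The only such vector in $\mathcal D(\omega)$ is $0$.

Finally, put $\alpha=\langle f,q\rangle/\langle f,z\rangle$. Since $\sqrt k/2\le\langle f,q\rangle\le2\sqrt k$, we have $\alpha\in[\sqrt\rho/8,4]$. Also,

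$$\|A(q-\alpha z)\|_2=\|Gq\|_2\le6\varepsilon\sqrt m=6K_1\sqrt{\ell u_*}.\qquad\square$$

**Theorem IV.1** *Let $\rho\in(0,1)$, and let $A$ be an $m\times n$ Gaussian matrix with $n\ge Cm$ and $m\ge\ell^{\theta+1}$. With probability at least $1-e^{-cu_*}$, both statements below hold. In each, $T$ is the set selected by Step 0 from $y=Ax^*$.*

*i. Some $x^*$ has at most $Cu_*$ nonzero entries outside $T$ and is not a solution of Step 1.*

*ii. Some $x^*$ has $x^*_{T^c}\ne0$ and*

$$\|x^{(1)}-x^*\|_2\ge\frac c{\sqrt{u_*}}\|x^*_{T^c}\|_1,\qquad\|x^{(1)}-x^*\|_1\ge c\,\ell^{\theta/2}\|x^*_{T^c}\|_1.$$

**Proof.** Take the objects given by Lemma IV.1. By (F4), there is $x$ with $Ax=A(q-\alpha z)$ and $\|x\|_1\le CK_1\sqrt{u_*}$. We choose $K_2=K_2(\rho)$ so that this is at most $\alpha\sqrt u/2$. Put $h=q-\alpha z-x\in\ker A$.

Since $\ker A\cap\mathcal D(\omega)=\{0\}$, compactness gives $\mu>0$ such that

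$$\|M\omega+h'\|_1\ge Mk+\mu\|h'\|_1\qquad\text{for all }M>0,\ h'\in\ker A.\tag{13}$$

For part i, let $x^*=M\omega+\alpha z$. By (13) and the triangle inequality, $\|x^{(0)}-x^*\|_1\le2\alpha\sqrt u/\mu$ for every $M$. So Step 0 selects $T$ when $M$ is large, and it misses exactly $u\le Cu_*$ indices of the support. However, $x^*+h=M\omega+q-x$ is feasible, and

$$\|(x^*+h)_{T^c}\|_1\le\alpha\sqrt u/2<\|x^*_{T^c}\|_1.$$

For part ii, let $x^*=\omega+h$. By (13), $x^{(0)}=\omega$. Step 0 therefore selects $T$, and $x^{(1)}=\omega$ because $A_T$ is injective. The error is $-h$, and for large $\ell$,

$$0<\|x^*_{T^c}\|_1\le\tfrac32\alpha\sqrt u\le C\sqrt{u_*},\qquad\|h_T\|_1\ge\tfrac12\sqrt k-\tfrac12\alpha\sqrt u\ge\tfrac14\sqrt k.$$

In particular $\|h\|_2\ge1/4$, and both inequalities follow. $\square$

In part i, $A/\sqrt m$ satisfies with high probability the RIP of order $2u$ with constant $O(\ell^{(1-\theta)/2})$ [16, Chapter 9]. This constant tends to zero as $n/m\to\infty$, yet an exactly sparse signal is not recovered. The RIP hypothesis of [1, Theorem III.1] is therefore insufficient for any fixed isometry constant, even among Gaussian matrices.
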